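# LESS BIAS AND LESS VARIANCE: WHICH REGULAR KERNEL DENSITY ESTIMATORS CAN BE IMPROVED IN BOTH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider the kernel estimator of a density on the line, with a nonrandom bandwidth $h$. Assume that the kernel is a symmetric probability density with all moments finite and a square integrable derivative. We ask whether another estimator can have no larger integrated squared bias and no larger integrated variance at every square integrable density. For sample sizes $n\ge4$ this is possible if and only if the kernel is not geometrically infinitely divisible.

For every kernel meeting these conditions, the normal kernel included, we construct an estimator whose bias and variance are both strictly smaller at every such density. When the density has a square integrable second derivative, the ratio of the biases also tends to zero with $h$. The estimator may take negative values. For the remaining kernels, which include the double exponential, no estimator improves on both quantities at all densities, whatever the sample size.

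## CHAPTER I

## INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from a square integrable density $f$ on the line. The estimator of Rosenblatt [1956] and Parzen [1962] is

$$f_n(y)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{y-X_i}{h}\Big),$$

where $h>0$ is not random. By an estimator we mean any measurable function $T$ of the sample with values in $L^2$ and a finite second moment. Norms and inner products are those of $L^2$. The integrated squared bias and the integrated variance are

$$B(T,f)=\|ET-f\|^2,\qquad V(T,f)=E\|T-ET\|^2 .$$

Bartlett [1963] lowered the order of the bias by allowing negative kernels. Sommers [1972] produced such kernels with the generalized jackknife of Schucany, Gray, and Owen [1971]; see also Schucany and Sommers [1977]. Sommers observed that a reduction of bias is usually paid for in variance. He also gave rules, based on pointwise approximations, for choosing a jackknife with less of both. These two remarks raise an exact question. *For a given sample size, can an estimator have less bias and less variance than $f_n$ whatever the density?*

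Later work has approached this question from three sides. Hjort and Glad [1995] and Jones, Linton, and Nielsen [1995] changed the bias while keeping the leading term, or the order, of the variance. Those results are asymptotic and concern a fixed smooth density. The exact calculations of Marron and Wand [1992] show that asymptotic gains from higher order kernels can fail to appear in samples of ordinary size.

Cline [1988] compared kernel estimators with one another over all densities and sample sizes. He found that the admissible kernels are those whose Fourier transform lies between 0 and 1. Thus no other kernel, and in particular none of Sommers' jackknives, improves on the normal kernel in both respects at all densities. Brown and Farrell [1985] studied the related problem of linear estimators of Poisson means, allowing nonlinear competitors. Both papers concern total risk.

Low [1995] and Derumigny and Schmidt-Hieber [2023] proved trade-off inequalities for arbitrary estimators. Their inequalities relate the largest bias and the largest variance over a class. They do not compare two estimators density by density.

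We shall answer the question for all estimators. Call $K$ *regular* if it is a symmetric probability density, has finite moments of all orders, and is absolutely continuous with $K'\in L^2$. Write $\kappa(t)=\int e^{itx}K(x)\,dx$. Following Klebanov, Maniya, and Melamed [1984], call $K$ *geometrically infinitely divisible* if

$$\frac1{\kappa(t)}=1+\sigma^2t^2+\int_0^\infty(1-\cos ty)\,\nu(dy)\tag{1.1}$$

for some $\sigma\ge0$ and some measure $\nu$ on $(0,\infty)$ with $\int\min(1,y^2)\,\nu(dy)<\infty$. The double exponential kernel is the basic example.

Theorem I shows that, if a regular kernel does not satisfy (1.1) and $n\ge4$, one estimator has strictly less bias and strictly less variance than $f_n$ at every square integrable density. It also removes the leading term of the bias whenever $f''\in L^2$. Theorem II shows that, if a regular kernel does satisfy (1.1), no simultaneous improvement exists for any $n$.

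The construction rests on the fact that an orthogonal transformation of the bias function preserves its norm but can change the variance. We let the data choose a transformation that is nearly orthogonal and lowers the variance. Part of the saving then pays for a jackknife correction.

## CHAPTER II

## THE JACKKNIFE AS AN OPERATOR

### 1. Form of the Estimators

A change of scale multiplies $B$ and $V$ by the same factor, so we take $h=1$ unless otherwise stated. Put

$$K_x=K(\cdot-x),\qquad r_x=\delta_x-K_x,\qquad r=f-K*f=E\,r_{X_1}.$$

If $A$ is a smoothing operator, adding $n^{-1}\sum_iAr_{X_i}$ to $f_n$ changes the bias from $-r$ to $-(I-A)r$. When $K$ is normal and $A$ is convolution with $K$, the result is Sommers' jackknife with bandwidths $1$ and $\sqrt2$. We shall let $A$ depend on three other observations.

Let $A_\xi$, $\xi\in\mathbb R^3$, be integral operators that depend measurably and symmetrically on $\xi$. Suppose that they are uniformly bounded on $L^2$ and from finite signed measures to $L^2$. For $n\ge4$ define

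$$w(x_1,\dots,x_4)=\frac14\sum_{i=1}^4A_{x_{-i}}r_{x_i},\qquad T=f_n+\binom n4^{-1}\sum_{i<j<k<l}w(X_i,X_j,X_k,X_l),\tag{2.1}$$

where $x_{-i}$ consists of the coordinates other than $x_i$.

### 2. Exact Bias and a Bound for the Variance

Let $z=(z_0,\dots,z_4)$ and let $\Delta$ be its range. For a symmetric function $F:\mathbb R^4\to L^2$ write $F_m=F(z_{-m})$. Let $\bar F$ and $\bar K$ be the averages of the five $F_m$ and the five $K_{z_m}$. Define

$$C_F(z)=\sum_m\langle F_m,\bar K-K_{z_m}\rangle,\qquad Q_F(z)=\sum_m\|F_m-\bar F\|^2 .$$

We may replace $F_m$ by $F_m-\bar F$ in $C_F$. Also $\|K_x-K_y\|\le C\min(1,|x-y|)$, because $K'\in L^2$. Hence

$$|C_F|\le C\,Q_F^{1/2}\min(1,\Delta).\tag{2.2}$$

**Lemma I:** Let $\xi$ and $z$ consist of independent observations from $f$. Then the estimator (2.1) satisfies

$$ET-f=-E\,[(I-A_\xi)r],\tag{2.3}$$

$$n\,[V(T,f)-V(f_n,f)]\le E\,[2C_w(z)+4Q_w(z)].\tag{2.4}$$

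**Proof:** Independence gives (2.3). Let $u=T-f_n$. By independence and exchangeability,

$$n\,E\langle u,f_n-Ef_n\rangle=E\Big\langle w_0,\sum_{j=1}^4(K_{z_j}-K_{z_0})\Big\rangle=E\,C_w(z).$$

The inequality of Hoeffding [1948] gives $n\operatorname{Var}u\le4\operatorname{Var}w$. That of Efron and Stein [1981] gives $\operatorname{Var}w\le2E\|w_0-w_1\|^2=E\,Q_w(z)$. Both extend to $L^2$-valued statistics by summing over an orthonormal basis. This proves (2.4). ∎

## CHAPTER III

## KERNELS THAT CAN BE IMPROVED

**Theorem I:** Let the following conditions hold:

1) $K$ is regular;
2) $K$ is not geometrically infinitely divisible;
3) $n\ge4$ and $h>0$.

Then there is an estimator $T$ such that, for every square integrable density $f$,

$$B(T,f)<B(f_n,f),\tag{3.1}$$

$$V(T,f)\le V(f_n,f)-\frac{c\,h}{n}\,E\frac{\Delta^2}{(h+\Delta)^4}<V(f_n,f).\tag{3.2}$$

Here $\Delta$ is the range of five independent observations from $f$, and $c>0$ depends only on $K$. The bias of $T$ does not depend on $n$. If $f''\in L^2$, then

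$$B(T,f)/B(f_n,f)\to0\quad\text{as }h\to0.\tag{3.3}$$

The proof occupies this chapter. We shall choose constants in the order $\eta,\delta,\varepsilon,R$. The first two are small absolute constants. Constants denoted by $C$, or implied by $O(\cdot)$, never depend on $\varepsilon$, $R$, $n$ or $f$.

### 1. A Family of Skew Operators

The function $\kappa$ is smooth and real, and $\kappa(t)<1$ for $t\ne0$. Put $\alpha=\kappa/(1-\kappa)$. Then $t^2\alpha(t)$ extends smoothly to $t=0$, with value $2/m_2$, where $m_2=\int x^2K$.

Let $b\in C_c^\infty(0,\infty)$ be real, and extend it as an odd function. Let $D$ be the real odd Schwartz function with Fourier transform $ib/(1-\kappa)^2$. For a real function $g$ define, on functions or measures $\mu$,

$$\Omega_g\mu(y)=\int[g(y)+g(y')]\,D(y-y')\,\mu(dy').$$

If $g$ is bounded, $\Omega_g$ is skew-symmetric on $L^2$ and $\|\Omega_g\|\le C\sup|g|$.

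Suppose that $g(y)=g_0+g_1y$. The Fourier transform of $\Omega_gr_0$ is then $(2ig_0b+g_1b')/(1-\kappa)$. Consequently, for every affine $g$,

$$\langle\Omega_gr_x,K_y\rangle=g(x)H(y-x)+g'(x)G(y-x),\tag{3.4}$$

where

$$G(x)=\frac1\pi\int_0^\infty\alpha b'\cos tx\,dt,\qquad H(x)=\frac2\pi\int_0^\infty\alpha b\,\sin tx\,dt .$$

Condition 2) is used only in the next lemma.

**Lemma II:** For every $\delta>0$ one can choose $b$ so that $G(0)=1$ and, for some $c_0>0$ and all $x$,

$$1-G(x)\ge c_0\min(1,x^2),\qquad G(x)\ge-\delta,\qquad|xH(x)|\le\delta.\tag{3.5}$$

**Proof:** As $b$ varies, the functions $[G(0)-G(x)](1+x^{-2})$ form a linear subspace of $C[0,\infty]$. Suppose that none of them is strictly positive. By the Hahn–Banach theorem, some probability measure $\nu_0$ on $[0,\infty]$ annihilates them all. For $t>0$ put

$$\psi(t)=\int(1-\cos tx)(1+x^{-2})\,\nu_0(dx),$$

where the integrand means $t^2/2$ at $x=0$ and $1$ at $x=\infty$. Then $\int_0^\infty\alpha\psi\,b'\,dt=0$ for every $b$, so the continuous function $\alpha\psi$ is a constant $k$.

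Choose $t_0>0$ with $\kappa>0$ on $[0,t_0]$. The integral of $\psi$ over $(0,t_0)$ is positive, so $k>0$. Thus $1/\kappa=1+\psi/k$. Letting $t\to0$ shows that $\nu_0$ has no mass at infinity. This gives (1.1), contrary to assumption. Hence some $b_0$ has $G(0)-G(x)\ge c\min(1,x^2)$ with $c>0$.

We next add a term spread over many low frequencies. Let $\zeta$ be smooth and nondecreasing, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. For $J>2/t_0$ put

$$b_J(t)=t^2\zeta(Jt)\,[1-\zeta(t/t_0)],$$

and let $G_J,H_J$ be the corresponding functions. The following three estimates are uniform in $J$ and $x$.

First, $\alpha b_J'\ge0$ on $(0,t_0]$, and $b_J$ does not depend on $J$ beyond $t_0$. So $G_J(0)-G_J(x)\ge-C\min(1,x^2)$.

Second, $\alpha b_J'=4/(m_2t)+O(t)$ on $[2/J,t_0]$, and its absolute integral elsewhere is bounded. So

$$G_J(x)=\frac4{\pi m_2}\int_{2/J}^{t_0}\frac{\cos tx}{t}\,dt+O(1).$$

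In particular $G_J(x)\ge-C$, while $G_J(0)\to\infty$ with $J$.

Third, $\alpha b_J$ has bounded total variation. Integration by parts gives $|xH_J(x)|\le C$.

Take $b=b_0+\beta b_J$, with $\beta>0$ fixed and so small that the first estimate uses at most half the margin of $b_0$. Divide $b$ by the resulting $G(0)$. For large $J$ we obtain (3.5). ∎

### 2. The Estimator

Let $0<\eta<1/4$ and $R\ge1$. Fix a smooth convex function $\tau$ on $[0,\infty)$ with $\tau=0$ on $[0,\eta]$ and $\tau'=1$ on $[2\eta,\infty)$.

Given $\xi\in\mathbb R^3$, let $\bar\xi$ be its mean, and let $d(y)$ be the distance from $y$ to $[\min\xi,\max\xi]$. Put

$$\ell=R+\max\xi-\min\xi,\qquad\lambda(y)=\ell+\ell\,\tau\big(d(y)/\ell\big),\qquad a(y)=\frac{y-\bar\xi}{\lambda(y)^2}.$$

The function $a$ is modelled on the vector field of James and Stein [1961]. Four points have three independent differences, which is the source of the requirement $n\ge4$.

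Write $\Omega=\Omega_a$, with $b$ from Lemma II. Let $\varphi_s$ be the $N(0,s^2)$ density, and put

$$s=\ell^{9/10},\qquad\rho=\ell^{11/10},\qquad\chi(y)=e^{-(y-\bar\xi)^2/\rho^2},\qquad P\mu=\chi\cdot\big(\varphi_s*(\chi\mu)\big).$$

The estimator is (2.1) with

$$A_\xi=P-\varepsilon\Omega-2\varepsilon^2\Omega^2 .\tag{3.6}$$

The term $P$ is a localized form of the familiar device of subtracting a bias estimate made with a wider bandwidth. The other two terms will pay for it.

We record some properties of $a$. Let $\Lambda(y)=\ell+d(y)$, which is $R$ plus the range of the four points $(y,\xi)$. Then

$$(1-2\eta)\Lambda\le\lambda\le\Lambda,\qquad|y-\bar\xi|\le\Lambda-R,\qquad\Lambda(x+u)^{-1}\le(1+|u|)\Lambda(x)^{-1}.\tag{3.7}$$

The function $\lambda$ is smooth in $y$ and Lipschitz in $(y,\xi)$. Differentiation gives

$$|a^{(j)}(y)|\le C\Lambda(y)^{-1-j},\qquad j=0,1,2.\tag{3.8}$$

It also shows that $a$, as a function of $v=(y,\xi)$, has local Lipschitz constant at most $C\Lambda^{-2}$. Therefore

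$$|a(v)-a(v')|\le C\,|v-v'|\,\Lambda_{\min}^{-2},\qquad\Lambda_{\min}=\min\{\Lambda(v),\Lambda(v')\}.\tag{3.9}$$

To see this, integrate along the segment if $|v-v'|\le\Lambda_{\min}/4$, and use (3.8) otherwise. The constants in (3.8) and (3.9) depend only on $\tau$.

Finally, with an absolute implied constant,

$$a'(y)=\Lambda^{-2}\,[1-p+O(\eta)],\qquad p=2\,\tau'(d/\ell)\,\frac{|y-\bar\xi|}{\Lambda}.\tag{3.10}$$

The number $p$ has three properties.

(a) $0\le p\le2(1-R/\Lambda)$.

(b) $p=0$ unless $d(y)\ge\eta R$.

(c) If each of four points in turn plays the part of $y$, the four values of $p$ have sum at most $8/3$.

For (c), only the two extreme points contribute. Each of them has a distance from the mean of the other three, and these two distances add to $4/3$ of the range.

### 3. The Bias

We have $\|\Omega\|\le C/\ell$. Take $\varepsilon\le1$ and $R$ so large that $\|\Omega\|\le1/2$.

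The operator $P$ is symmetric, and $0<\langle Pg,g\rangle\le\|\chi g\|^2<\|g\|^2$ for $g\ne0$. Hence $\|Pg\|^2<\langle Pg,g\rangle$. Skew-symmetry of $\Omega$ gives

$$\langle A_\xi g,g\rangle=\langle Pg,g\rangle+2\varepsilon^2\|\Omega g\|^2,$$

$$\|A_\xi g\|^2\le2\|Pg\|^2+2\varepsilon^2\|\Omega g\|^2+8\varepsilon^4\|\Omega^2g\|^2\le2\|Pg\|^2+4\varepsilon^2\|\Omega g\|^2 .$$

Thus $\|(I-A_\xi)g\|<\|g\|$ for every $g\ne0$ and every $\xi$. Since $\kappa<1$ away from zero, $r\ne0$. Now (2.3) yields (3.1).

For (3.3), return to a general $h$ and to the original units. Then $\ell=R+(\max\xi-\min\xi)/h$, and the two widths in $P$ are $h\ell^{9/10}$ and $h\ell^{11/10}$. For almost every $\xi$, as $h\to0$, the first width tends to zero, the second tends to infinity, and $\|\Omega\|\to0$. So $I-A_\xi\to0$ strongly.

If $f''\in L^2$, Plancherel's theorem gives $h^{-2}r\to-\tfrac12m_2f''\ne0$ in $L^2$. Hence $\|(I-A_\xi)r\|/\|r\|\to0$ almost surely. This ratio is at most one, so (3.3) follows by dominated convergence.

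### 4. The Variance

Write $w=-\varepsilon\omega+e$. Here $\omega$ and $e$ are formed like $w$ in (2.1), from the operators $\Omega$ and $P-2\varepsilon^2\Omega^2$ respectively.

For five points $z$, let $\Lambda_m$ be $R$ plus the range of $z_{-m}$, and put

$$\Theta_m=\Lambda_m^{-2},\qquad\Theta=(R+\Delta)^{-2},\qquad\Theta^*=\max_m\Theta_m,\qquad N=\min(1,\Delta^2)\,\Theta^*.$$

Note that $\Theta\le\Theta_m\le R^{-2}$. We shall show that the integrand in (2.4) is at most a negative multiple of $N$ at every $z$.

#### a) The Smaller Terms

For a function $g$ let $[g]_x=\sup_u|g(x+u)|(1+|u|)^{-5}$. We have

$$\Omega_gr_x(y)=\int[g(y)+g(x+u)]\,D(y-x-u)\,r_0(du).$$

Since $D$ is a Schwartz function and $K$ has all moments, it follows that, for every $k$,

$$|\Omega_gr_x(y)|\le\frac{C_k[g]_x}{(1+|y-x|)^k},\qquad|\partial_x\Omega_gr_x(y)|\le\frac{C_k([g]_x+[g']_x)}{(1+|y-x|)^k}.\tag{3.11}$$

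**Lemma III:** For all $z$,

$$Q_\omega\le CN,\qquad|C_e|+Q_e\le C(\varepsilon^2+R^{-1/20})N.$$

**Proof:** Say that an $L^2$-valued function of four points has *size* $M\Lambda^{-j}$ if this quantity bounds both its norm and its local Lipschitz constant. Here $j$ is 1 or 2. A symmetric function $F$ of this size satisfies

$$Q_F\le CM^2\min(1,\Delta^2)\,(\Theta^*)^{j}.\tag{3.12}$$

For $\Delta>1$ this follows from the norm bound. For $\Delta\le1$ it follows from the Lipschitz bound, since then $R\le\Lambda_m\le2R$.

By (3.7) and (3.8), $[a]_x+[a']_x\le C\Lambda(x)^{-1}$. The local difference quotients of $a$ in $\xi$ obey the same bound in the seminorm $[\cdot]_x$. So (3.11) shows that $\Omega r_x$ has size $C\Lambda^{-1}$.

An operator $\Omega_g$ maps a function bounded by $(1+|y-x|)^{-k}$, with $k$ large, to a function of norm at most $C[g]_x$. By the product rule, $\Omega^2r_x$ therefore has size $C\Lambda^{-2}$.

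For $P$, consider the $L^2$-valued function $\Phi(x)=\chi(\cdot)\varphi_s(\cdot-x)\chi(x)$. Because $s\le\ell\le\rho$,

$$\|\Phi''(x)\|\le Cs^{-5/2}\big(1+|x-\bar\xi|/\rho\big)^{-2}\le Cs^{-5/2}\rho^2\Lambda(x)^{-2}\le CR^{-1/20}\Lambda(x)^{-2}.$$

The same bound holds after one further differentiation in $x$, $\bar\xi$ or $\ell$. Since $K$ has mean zero,

$$Pr_x=-\int[\Phi(x+u)-\Phi(x)-u\Phi'(x)]K(u)\,du .$$

Taylor's formula and (3.7) show that $Pr_x$ has size $CR^{-1/20}\Lambda^{-2}$.

The lemma now follows from (3.12) and (2.2). ∎

#### b) The Leading Term

**Lemma IV:** One can choose $\eta$ and $\delta$, and then $c_1>0$, so that $C_\omega(z)\ge c_1N$ for all $z$ and all sufficiently large $R$.

**Proof:** For $i\ne m$, let $\Omega^{im}$ be the operator $\Omega$ when $\xi$ consists of the three points other than $z_i$ and $z_m$. Let $a_{im}$, $a'_{im}$ and $p_{im}$ be the corresponding values of $a$, $a'$ and $p$ at $y=z_i$. By definition,

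$$20\,C_\omega=\sum_{i\ne m}\ \sum_{j\ne m}\langle\Omega^{im}r_{z_i},K_{z_j}-K_{z_m}\rangle .$$

If each function $a$ is replaced by its tangent line at $z_i$, formula (3.4) turns this sum into $S_G+S_H$, where

$$S_G=\sum_{i\ne m}a'_{im}\Big[1+\sum_{j\ne i,m}G(z_j-z_i)-4G(z_m-z_i)\Big],$$

$$S_H=\sum_{i\ne m}a_{im}\Big[\sum_{j\ne i,m}H(z_j-z_i)-4H(z_m-z_i)\Big].$$

Choose $L\ge1$ so that $|G(x)|\le\delta$ for $|x|\ge L/4$.

**i) Case I, $\Delta\le L$.**

First replace $a$ by the linear function $y-\bar\xi$. Then (3.4) is exact, and

$$S_G=\sum_{i\ne j}[1-G(z_j-z_i)]\ge2c_0\min(1,\Delta^2).$$

With $\Sigma=\sum_kz_k$ we have $a_{im}=(4z_i+z_m-\Sigma)/3$. The coefficient of $H(z_j-z_i)$ in $S_H$ is

$$\sum_{m\ne i,j}a_{im}-4a_{ij}=\tfrac13(2\Sigma-5z_i-5z_j).$$

This is symmetric in $i$ and $j$, and $H$ is odd. Hence $S_H=0$.

It remains to account for the difference

$$g(y)=a(y)-R^{-2}(y-\bar\xi)=(y-\bar\xi)(\lambda^{-2}-R^{-2}).$$

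If $(x,\xi)$ has range at most $L$, then $R\le\lambda(y)\le R+L+|y-x|$. So $g$, $g'$ and the local difference quotients of $g$ in $\xi$ are all $O(R^{-3})$ in the seminorm $[\cdot]_x$. By (3.11), the part of $\omega$ arising from $g$ has Lipschitz constant $O(R^{-3})$ on such configurations. By (2.2),

$$20\,C_\omega\ge2c_0R^{-2}\min(1,\Delta^2)-CR^{-3}\Delta^2 .$$

Since $\Delta\le L$, this is at least $c_0N$ for large $R$.

**ii) Case II, $\Delta>L$.**

Here $N=\Theta^*$. By (3.7) and (3.8), the difference between $a$ and its tangent line at $x$ has seminorm $[\cdot]_x$ at most $C\Lambda(x)^{-3}$. So

$$20\,C_\omega=S_G+S_H+O(R^{-1})\,\Theta^*.\tag{3.13}$$

Because $H$ is odd,

$$S_H=\frac12\sum_m\sum_{i,j\ne m}(a_{im}-a_{jm})H(z_j-z_i)-2\sum_{i\ne m}(a_{im}-a_{mi})H(z_m-z_i).$$

By (3.9) and (3.5),

$$|S_H|\le C_1\delta\,\Theta^*,\tag{3.14}$$

where $C_1$ depends only on $\tau$.

To bound $S_G$, arrange the five points in order and cut at every gap longer than $L/4$. This gives at least two blocks, each of range at most $L$. For $i\ne j$ put $\gamma_{ij}=\max\{G(z_j-z_i),0\}$ if the two points share a block, and $\gamma_{ij}=0$ otherwise. Then $0\le\gamma_{ij}\le1$ and $|\gamma_{ij}-G(z_j-z_i)|\le\delta$. By (3.10), for an absolute constant $C_0$,

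$$S_G\ge\sum_{i\ne m}\Theta_m(1-p_{im})\Big[1+\sum_{j\ne i,m}\gamma_{ij}-4\gamma_{im}\Big]-C_0(\eta+\delta)\Theta^*.$$

Take $R>L/\eta$. If $\gamma_{ij}>0$ for some $j\ne i,m$, then $p_{im}=0$ by (b), so $\Theta_m(1-p_{im})\ge\Theta$. If $\gamma_{im}>0$, removing $z_m$ changes the range by at most $L$, so $\Theta_m(1-p_{im})\le[1+O(R^{-1})]\Theta$.

Put $\gamma=\sum_{i\ne j}\gamma_{ij}$ and $p_m=\sum_{i\ne m}p_{im}$. Each $\gamma_{ij}$ occurs three times with coefficient $1$ and once with coefficient $-4$. Therefore

$$S_G\ge M-\big[C_0(\eta+\delta)+O(R^{-1})\big]\Theta^*,\qquad M=\sum_m\Theta_m(4-p_m)-\gamma\Theta.\tag{3.15}$$

By (c), $4-p_m\ge4/3$. We claim that $M\ge\frac2{15}\Theta^*$ for large $R$. There are three possibilities.

*The blocks have sizes 3 and 2.* Then $\gamma\le8$. For each of the three indices $m$ in the larger block, (b) gives $p_m=0$. Thus
$$M\ge\tfrac43\sum_m\Theta_m+8\Theta-8\Theta\ge\tfrac43\Theta^*.$$

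*The blocks have sizes 4 and 1.* Then $\gamma\le12$. Put $q=R/(R+\Delta)$, so that $\Theta=q^2R^{-2}$. When $m$ is the isolated point, $p_m=0$ and $\Theta_m\ge(R+L)^{-2}$. For the other four indices only the isolated point contributes to $p_m$, so $p_m\le2(1-q)$ by (a). Thus, for large $R$,
$$M\ge4(R+L)^{-2}+(8q^3-4q^2)R^{-2}\ge3R^{-2}\ge3\Theta^*,$$
because $8q^3-4q^2\ge-4/27$ on $[0,1]$.

*There are at least three blocks.* Then $\gamma\le6$, and
$$M\ge\big(\tfrac43-\tfrac65\big)\sum_m\Theta_m\ge\tfrac2{15}\Theta^*.$$

This proves the claim. Choose $\eta$ so that $C_0\eta\le1/60$, and then $\delta$ so that $(C_0+C_1)\delta\le1/60$. For large $R$, (3.13)–(3.15) give $20\,C_\omega\ge\Theta^*/15$. ∎

#### c) Completion of the Proof

Lemmas III and IV give, for every $z$,

$$2C_w+4Q_w\le-2\varepsilon C_\omega+2|C_e|+8\varepsilon^2Q_\omega+8Q_e\le\big[-2c_1\varepsilon+C(\varepsilon^2+R^{-1/20})\big]N .$$

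Choose $\varepsilon$ small, and then $R$ large, so that the bracket is at most $-c_1\varepsilon$. These choices depend only on $K$. Since $N\ge R^{-2}\Delta^2/(1+\Delta)^4$, inequality (2.4) proves (3.2) for $h=1$. Rescaling proves it for every $h$, and Theorem I is established. ∎

## CHAPTER IV

## KERNELS THAT CANNOT BE IMPROVED

**Theorem II:** Let the following conditions hold:

1) $K$ is regular and geometrically infinitely divisible;
2) $n\ge1$ and $h>0$;
3) $B(T,f)\le B(f_n,f)$ and $V(T,f)\le V(f_n,f)$ for every finite mixture $f$ of normal densities.

Then $T=f_n$ for almost every sample.

The estimator $T$ need not be continuous, symmetric or translation equivariant. We shall first identify its behavior on samples that are nearly constant. The variance inequality will then determine it almost everywhere.

### 1. A Lemma on Finite Sample Spaces

The next proof adapts the stepwise Bayes argument of Johnson [1971] and Brown [1981].

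**Lemma V:** Let $k_1,\dots,k_m$ belong to a Hilbert space. For $i\in\{1,\dots,m\}^n$ put $\bar k(i)=n^{-1}\sum_jk_{i_j}$. Suppose that $S=\bar k$ on constant samples. Suppose also that $\operatorname{Var}_pS\le\operatorname{Var}_p\bar k$ under independent sampling from every probability vector $p$. Then $S=\bar k$.

**Proof:** Put $u=S-\bar k$, so that

$$2\operatorname{Cov}_p(u,\bar k)+\operatorname{Var}_pu\le0 .$$

Suppose that $u$ vanishes on samples with fewer than $j$ distinct symbols, where $j\ge2$. Fix a set of $j$ symbols. Integrate the inequality over the probability vectors on this set, against $\prod_lp_l^{-1}\,dp$.

Only samples containing all $j$ symbols contribute to the covariance. For each of these, the weight is proportional to a proper Dirichlet density whose mean is the vector of sample frequencies. So the integrated covariance is zero.

It follows that $\operatorname{Var}_pu=0$ for almost every such $p$. Then $u$ is constant on samples from this set, and the constant is zero. Induction on $j$ completes the proof. ∎

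### 2. Proof of Theorem II

Take $h=1$. Since $K$ has finite variance, (1.1) and Fatou's lemma give $\int y^2\,\nu(dy)<\infty$.

For $s>0$ and $v\in\mathbb R^n$ put $T^s(v)=E\,T(v+sZ)$, where $Z$ is a standard normal vector. Put

$$L_x=T^s(x,\dots,x),\qquad K_x^s=K_x*\varphi_s,\qquad u_x=L_x-K^s_x .$$

Thus $L_x$ and $K_x^s$ are the means of $T$ and $f_n$ under $N(x,s^2)$.

#### a) Consequences of the Variance Inequality

Let $p$ be a distribution with finite support. Apply 3) to $p*\varphi_s$ and condition on the mixture labels. This gives

$$n\operatorname{Var}_pT^s\le\operatorname{Var}_pK_X+s^2\|K'\|^2.\tag{4.1}$$

We use the Cramér–Rao inequality twice, in the manner of Hodges and Lehmann [1951]. In the family $N(x,s^2)$ the information is $n/s^2$, and the variance of $T$ is at most $s^2\|K'\|^2/n$. Hence

$$\|\partial_xL_x\|\le\|K'\|.\tag{4.2}$$

Next put mass $1-q$ at $x$ and mass $q$ at $x+y$. The information about $q$ is $n/[q(1-q)]$. By (4.1), the derivative in $q$ of the mean of $T^s$ has norm at most

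$$\|K_{x+y}-K_x\|+\frac{s\|K'\|}{\sqrt{q(1-q)}} .$$

Integration over $q$ gives

$$\|L_{x+y}-L_x\|\le\|K_{x+y}-K_x\|+\pi s\|K'\|.\tag{4.3}$$

Write $\nabla_yF_x=F_{x+y}-F_x$. From (4.2) and (4.3),

$$2\langle\partial_xu_x,\partial_xK^s_x\rangle\le\|K'\|^2-\|K'*\varphi_s\|^2=:e_s,\tag{4.4}$$

$$2\langle\nabla_yu_x,\nabla_yK_x^s\rangle\le\sup_{x}\big(\|\nabla_yL_x\|^2-\|\nabla_yK^s_x\|^2\big)_+=:e_s(y).\tag{4.5}$$

Both $e_s$ and $e_s(y)$ tend to zero with $s$, and $e_s(y)\le y^2\|K'\|^2$. Hence $\int e_s(y)\,\nu(dy)\to0$ as well.

#### b) Consequence of the Bias Inequality

At the density $\varphi_s(\cdot-x)$, the bias inequality reads

$$\|u_x\|^2\le2\langle u_x,\varphi_s(\cdot-x)-K_x^s\rangle .$$

By (1.1), on taking Fourier transforms,

$$\varphi_s(\cdot-x)-K^s_x=-\sigma^2\partial_x^2K_x^s+\int\big(K^s_x-\tfrac12K^s_{x+y}-\tfrac12K^s_{x-y}\big)\,\nu(dy).$$

We now use a cutoff argument of the type due to Blyth [1951]. Let $\theta\ge0$ be smooth with compact support, and put $I_s=\int\theta(x)^2\|u_x\|^2dx$. Multiply the bias inequality by $\theta^2$ and integrate by parts:

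$$I_s\le2\sigma^2\!\int\langle\partial_x(\theta^2u),\partial_xK^s\rangle\,dx+\iint\langle\nabla_y(\theta^2u),\nabla_yK^s\rangle\,dx\,\nu(dy).$$

Substitute the identities

$$\partial_x(\theta^2u)=\theta^2\partial_xu+2\theta'\theta u,$$

$$\nabla_y(\theta^2u)_x=\theta(x)\theta(x+y)\nabla_yu_x+(\nabla_y\theta)(x)\,[\theta(x)u_x+\theta(x+y)u_{x+y}].$$

The first terms are bounded by (4.4) and (4.5). For the second terms use the Cauchy–Schwarz inequality, with $\|\nabla_y\theta\|\le y\|\theta'\|$ and $\|\nabla_yK^s_x\|\le y\|K'\|$. We obtain

$$I_s\le\|\theta\|^2\Big(\sigma^2e_s+\tfrac12\int e_s(y)\,\nu(dy)\Big)+\Big(4\sigma^2+2\int y^2\,\nu(dy)\Big)\|K'\|\,\|\theta'\|\,I_s^{1/2}.$$

Therefore $\limsup_{s\to0}I_s\le C\|\theta'\|^2$.

We may take $\theta=1$ on any given bounded interval with $\|\theta'\|$ arbitrarily small. So the integral of $\|u_x\|^2$ over each bounded interval tends to zero. By (4.2), $x\mapsto u_x$ is Lipschitz uniformly in $s$. Hence

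$$T^s(x,\dots,x)\to K_x\quad\text{for every }x.\tag{4.6}$$

#### c) General Samples

Fix $v\in\mathbb R^n$ and restrict $T^s$ to samples drawn from the coordinates of $v$. By (4.6), and by (4.1) with $p$ uniform, these finitely many values remain bounded as $s\to0$.

Variance is lower semicontinuous under weak convergence of these values. So every weak subsequential limit satisfies the hypotheses of Lemma V. It follows that $T^s(v)\to f_n(v)$ weakly in $L^2$, for every $v$.

On the other hand, for each $g\in L^2$ the function $\langle T,g\rangle$ is integrable against the standard normal density on $\mathbb R^n$. Its normal smoothings $\langle T^s,g\rangle$ therefore converge to it locally in $L^1$. Thus $\langle T,g\rangle=\langle f_n,g\rangle$ almost everywhere. Letting $g$ run through a countable basis completes the proof. ∎

**Corollary I:** Let $K$ be regular, $n\ge4$ and $h>0$. The following are equivalent:

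1) some estimator, not almost everywhere equal to $f_n$, has no larger $B$ and no larger $V$ at every square integrable density;
2) some estimator has strictly smaller $B$ and strictly smaller $V$ at every square integrable density;
3) $K$ is not geometrically infinitely divisible.

**Proof:** Theorem II shows that 1) implies 3), and Theorem I shows that 3) implies 2). Clearly 2) implies 1). ∎

## CHAPTER V

## EXAMPLES AND FURTHER TOPICS

### 1. The Usual Kernels

A regular kernel satisfying (1.1) has $\kappa(t)\ge1/(1+Ct^2)$. The transforms of the normal and logistic kernels decrease too quickly for this. Those of the triangular, Epanechnikov and biweight kernels have zeros. All five kernels are regular, so Theorem I applies to them. The first three are admissible among kernels in the sense of Cline [1988].

The kernel $\frac12e^{-|x|}$, one of those Sommers considered, is regular and has $1/\kappa=1+t^2$. By Theorem II, any estimator that essentially differs from it has larger bias or larger variance at some normal mixture.

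The uniform kernel is not regular, and neither theorem covers it.

### 2. Size of the Improvement

Under the conditions of Theorem I, the mean integrated square error $B+V$ of $T$ is below that of $f_n$ at every square integrable density. If $f''\in L^2$ and $h\to0$, then

$$B(T,f)+V(T,f)\le\frac{\|K\|^2}{nh}+o(h^4).$$

At the bandwidth that is asymptotically best for $f_n$, squared bias accounts for one fifth of its error. At that same bandwidth, the ratio of the error of $T$ to that of $f_n$ therefore has upper limit at most $4/5$. The guaranteed saving in variance is small, but it is enough to pay for removing the whole leading term of the bias.

### 3. Estimation at One Point

Sommers' calculations concern a single point $y$. The next result shows that integration over $y$ is essential in Theorem I, just as summation over coordinates is essential in the theorem of James and Stein.

**Theorem III:** Let $K$ be regular, and fix $y$, $n$ and $h$. Suppose that a real statistic $S$ satisfies

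$$|ES-f(y)|\le|Ef_n(y)-f(y)|,\qquad\operatorname{Var}S\le\operatorname{Var}f_n(y)$$

for every bounded continuous density $f$. Then $S=f_n(y)$ almost everywhere.

**Proof:** The function $k(x)=h^{-1}K((y-x)/h)$ is bounded, continuous and nonnegative. Given $f$, alter it near $y$ to obtain bounded continuous densities $f_j\to f$ in $L^1$ with $f_j(y)\to\int kf$. The bias of $f_n(y)$ under $f_j$ tends to zero, so $E_{f_j}S\to\int kf$.

The laws of the sample under $f$ and $f_j$ have a common component of mass $1-t_j$, where $t_j\to0$. Under either law, the mean of $S$ differs from its mean under that component by at most $\sqrt{t_j/(1-t_j)}$ standard deviations. The variances are uniformly bounded, so $E_{f_j}S\to E_fS$. Thus $S-f_n(y)$ has mean zero under every bounded continuous density.

Take $f$ normal, and differentiate this identity at $t=0$ along the densities $f\,[1+t(k-\int kf)]$. We find that $S-f_n(y)$ is uncorrelated with $f_n(y)$. The variance inequality then forces $S-f_n(y)=0$ almost everywhere. ∎

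## CHAPTER VI

## CONCLUSION

For regular kernels on the line, a fixed bandwidth and at least four observations, we have determined when integrated squared bias and integrated variance can be reduced together at all square integrable densities. Sommers' informal rule that one must be bought with the other holds exactly for the geometrically infinitely divisible kernels. For every other regular kernel it fails. In that case the aim of his jackknife, a bias of smaller order at smooth densities, can be reached without increasing either quantity at any density.

The estimator constructed here establishes existence. Its constants have not been optimized, it need not be nonnegative or integrate to one, and we make no claim about the numerical gain in moderate samples. We have not settled the cases $n\le3$ for kernels outside (1.1). Data-dependent bandwidths, and the requirement that the improved estimator be a density, also remain to be studied.

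## LIST OF REFERENCES

[1] Bartlett, M.S. (1963). "Statistical estimation of density functions." *Sankhyā*, 25A, pp. 245–254.

[2] Blyth, C.R. (1951). "On minimax statistical decision procedures and their admissibility." *Annals of Mathematical Statistics*, 22, pp. 22–42.

[3] Brown, L.D. (1981). "A complete class theorem for statistical problems with finite sample spaces." *Annals of Statistics*, 9, pp. 1289–1300.

[4] Brown, L.D. and Farrell, R.H. (1985). "All admissible linear estimators of a multivariate Poisson mean." *Annals of Statistics*, 13, pp. 282–294.

[5] Cline, D.B.H. (1988). "Admissible kernel estimators of a multivariate density." *Annals of Statistics*, 16, pp. 1421–1427.

[6] Derumigny, A. and Schmidt-Hieber, J. (2023). "On lower bounds for the bias-variance trade-off." *Annals of Statistics*, 51, pp. 1510–1533.

[7] Efron, B. and Stein, C. (1981). "The jackknife estimate of variance." *Annals of Statistics*, 9, pp. 586–596.

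[8] Hjort, N.L. and Glad, I.K. (1995). "Nonparametric density estimation with a parametric start." *Annals of Statistics*, 23, pp. 882–904.

[9] Hodges, J.L. and Lehmann, E.L. (1951). "Some applications of the Cramér–Rao inequality." *Proceedings of the Second Berkeley Symposium*, pp. 13–22.

[10] Hoeffding, W. (1948). "A class of statistics with asymptotically normal distribution." *Annals of Mathematical Statistics*, 19, pp. 293–325.

[11] James, W. and Stein, C. (1961). "Estimation with quadratic loss." *Proceedings of the Fourth Berkeley Symposium*, 1, pp. 361–379.

[12] Johnson, B.McK. (1971). "On the admissible estimators for certain fixed sample binomial problems." *Annals of Mathematical Statistics*, 42, pp. 1579–1587.

[13] Jones, M.C., Linton, O., and Nielsen, J.P. (1995). "A simple bias reduction method for density estimation." *Biometrika*, 82, pp. 327–338.

[14] Klebanov, L.B., Maniya, G.M., and Melamed, I.A. (1984). "A problem of Zolotarev and analogs of infinitely divisible and stable distributions in a scheme for summing a random number of random variables." *Theory of Probability and its Applications*, 29, pp. 791–794.

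[15] Low, M.G. (1995). "Bias-variance tradeoffs in functional estimation problems." *Annals of Statistics*, 23, pp. 824–835.

[16] Marron, J.S. and Wand, M.P. (1992). "Exact mean integrated squared error." *Annals of Statistics*, 20, pp. 712–736.

[17] Parzen, E. (1962). "On estimation of a probability density function and mode." *Annals of Mathematical Statistics*, 33, pp. 1065–1076.

[18] Rosenblatt, M. (1956). "Remarks on some nonparametric estimates of a density function." *Annals of Mathematical Statistics*, 27, pp. 832–837.

[19] Schucany, W.R., Gray, H.L., and Owen, D.B. (1971). "On bias reduction in estimation." *Journal of the American Statistical Association*, 66, pp. 524–533.

[20] Schucany, W.R. and Sommers, J.P. (1977). "Improvement of kernel type density estimators." *Journal of the American Statistical Association*, 72, pp. 420–423.

[21] Sommers, J.P. (1972). *Improved Density Estimation.* Technical Report No. 114, Department of Statistics, Southern Methodist University.
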